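\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\up}{\Upsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\indc}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{Almost sure limits in vaccination games with monotone responses and excess deaths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Almost sure limits in vaccination games}
\institute{}
\maketitle

\begin{abstract}
We study the stochastic SIS vaccination model of Singh, Agarwal, Shubham and Kavitha. Their convergence theorem assumes that the process returns infinitely often to a compact part of the domain of a given attractor. We remove this assumption for all \emph{monotone} responses: the vaccination probability is nondecreasing in the infected fraction and continuous in it at zero, and its ratio to the vaccinated fraction is nonincreasing in the latter. This class allows jumps and contains all four responses of the original model. When the birth rate exceeds the sum of the natural and excess death rates, the two fractions converge almost surely on survival, from every initial state. We identify the limit according to which compartments die out. From positive initial fractions, the limit lies in one explicit attractor, except with probability exponentially small in the initial population. Almost sure convergence extends to any excess death rate, provided births exceed natural deaths and the growth rate of the population is nonzero at the candidate limits. We thereby settle the attractors of the deadly disease, which were conjectured, and show that threshold responses converge, although they were expected not to. Under the first condition on the birth rate, we also determine which monotone responses with a one-point attractor are stable against static mutations.
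\end{abstract}

\section{Introduction}
Voluntary vaccination ties the course of an epidemic to the opinions of the public. People react to the reported numbers of infected and vaccinated individuals, and their reactions change those numbers. To compare vaccination responses by their long-run outcomes, one must first know that this feedback settles, and where.

Singh, Agarwal, Shubham and Kavitha \cite{SASK} model the feedback by a stochastic SIS epidemic in a growing population, with follow-the-crowd, free-riding and vigilant agents. Their convergence result \cite[Theorem 1]{SASK} is conditional. If, with some probability, the process visits a compact subset of the domain of an attractor of the mean ODE infinitely often, then it converges to that attractor with at least that probability. They find local attractors when there are no excess deaths. The domains of attraction are left open, the attractors of a deadly disease are conjectured, and agents who vaccinate only above an infection threshold are argued to have no limit point. The sequel \cite{SK} adds influencers and a leader to the game, and also leaves the passage from attractors to limits as an assumption.

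General theory gives part of the answer. For urn processes with Lipschitz rates, limit sets on the event of growth are chain recurrent \cite{Sch}. An attractor at which the population grows is reached from its domain with probability at least $1-C/N(0)$, where $N(0)$ is the initial size \cite[Theorem 7]{BST}. Discontinuous drifts can be treated by differential inclusions \cite{BHS}. These results take the global phase portrait as an input. Moreover, the exclusion of unstable equilibria in \cite{BST} needs nondegenerate noise, which is not available where a compartment is empty. Stochastic epidemics in growing populations are studied in \cite{BT}, without vaccination responses. Related deterministic models include \cite{BD} (varying population size), \cite{DMS} (vaccination driven by information) and \cite{WXC} (switching vaccination).

\textit{We prove almost sure convergence, with no recurrence assumption, for a class of responses defined by two monotonicity properties and continuity at zero infection.} The class contains the four responses of \cite{SASK}, the static responses, and all their mixtures. The result covers every parameter value allowed in \cite{SASK}, including the marginal ones. It also covers diseases too lethal for the standing assumption of \cite{SASK}, unless the population has exactly zero growth at a candidate limit. The limit is read off from the sign of one monotone function of one variable, and from whether the infected or the vaccinated die out.

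\textit{We also find the domain of attraction, which contains every state with positive infected and vaccinated fractions.} If the population grows at the attractor, the probability of missing it is exponentially small in $N(0)$. If the population shrinks there, the infection dies out almost surely. An example shows that convergence can fail without our condition on the vaccinated fraction. Finally, under the standing assumption of \cite{SASK}, we extend its description of evolutionary stable responses to deadly diseases and to all monotone responses with a one-point attractor.

Several tools are borrowed. The trapping of perturbed paths by an attractor is the standard argument of \cite{BST,BHS}. Our Lyapunov function is of the Volterra type with an integral term, as in \cite{Hsu,Kor}. The attractor consists of saturated equilibria in the sense of \cite{HS}. Comparison with birth--death processes is used for growing epidemics in \cite{BT}.

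\section{Problem description and background}\label{sec_model}
The numbers $(S(t),I(t),V(t))$ of susceptible, infected and vaccinated individuals form a continuous-time Markov chain. Write
\[
N=S+I+V,\qquad \theta=I/N,\qquad \psi=V/N,\qquad \phi=1-\theta-\psi .
\]
The pair $\up=(\theta,\psi)$ lies in the triangle $\Delta=\{\theta,\psi\ge0,\ \theta+\psi\le1\}$. Open sets and neighbourhoods are taken relative to $\Delta$.

Susceptibles are born at rate $bN$ and infections occur at rate $\lambda SI/N$. Each infected individual becomes susceptible again at rate $r$. Everyone dies at rate $d$, and the infected die at an additional rate $d_e$. Each susceptible considers vaccination at rate $\nu$ and then accepts with probability $q(\theta,\psi)$. Throughout,
\[
\lambda,\nu,r>0,\qquad b>d\ge0,\qquad d_e\ge0 .
\]
This is the model of \cite{SASK}, where $b>d+d_e$ is also assumed. We put
\[
\rho:=\frac{\lambda}{r+b+d_e},\qquad \mu:=\frac b\nu,\qquad \gamma(\theta):=b-d-d_e\theta .
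\]
Thus $\gamma$ is the per capita growth rate of the population.

\subsection{Monotone responses towards vaccination}
\begin{definition}{\bf[Monotone response]}
A function $q:[0,1]^2\to[0,1]$ is a monotone response if:
\begin{itemize}
\item[]{\bf R.1} $q(\theta,\psi)$ is nondecreasing in $\theta$, and $q(0+,\psi)=q(0,\psi)$;
\item[]{\bf R.2} $p(\theta,\psi):=q(\theta,\psi)/\psi$ is nonincreasing in $\psi\in(0,1]$.
\end{itemize}
\end{definition}
In words, more infection does not discourage vaccination, and the pull of the crowd is at most proportional to its size. No other continuity is required.

The policies of \cite{SASK} have the form $q=\min\{1,\tilde q\}$, with a parameter $\beta\ge0$:
\begin{itemize}
\item follow-the-crowd (FC) agents use $\tilde q=\beta\psi$;
\item free-riding (FR) agents use $\tilde q=\beta\psi(1-\psi)$;
\item vigilant agents use $\tilde q=\beta\theta\psi$ (VFC1), or $\tilde q=\beta\psi\indc{\theta>\Gamma}$ with $\Gamma>0$ (VFC2).
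\end{itemize}
All four are monotone, as is every static response $q\equiv a$. Convex combinations of monotone responses are monotone.

\subsection{Evolutionary behaviour}
We use the costs of \cite{SASK}. At an equilibrium $(\theta,\psi)$, an agent who vaccinates with probability $a$ anticipates the cost $a\,h(\theta,\psi)$ plus a term free of $a$, where
\[
h(\theta,\psi)=c_{v_1}+\min\Big\{\bar c_{v_2},\frac{c_{v_2}}{\psi}\Big\}
-\frac{\lambda\theta}{\lambda\theta+\nu}\,(c_{I_1}+c_{I_2}d_e\theta).
\]
The cost constants are positive, so $h$ is continuous on $\Delta$ and $h(0,\psi)>0$. The set of best static responses is $\{0\}$, $\{1\}$ or $[0,1]$, according as $h>0$, $h<0$ or $h=0$.

\begin{definition}{\bf[ESS-AS, \cite{SASK}]}\label{def_ess}
Let $q^*$ be the vaccination probability at the equilibrium of a response $q$. Then $q$ is evolutionary stable against static mutations if $q^*$ is the unique best static response (i) at the equilibrium of $q$, and (ii) at the equilibria of $(1-\epsilon)q+\epsilon a$, for each $a\in[0,1]$ and all small enough $\epsilon>0$.
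\end{definition}
The equilibria and $q^*$ are specified in Section \ref{sec_ess}, once the limits are known.

\section{Dynamics and almost sure convergence}\label{sec_dyn}
Define
\begin{gather*}
\phi_0(\theta):=\frac{r+b+d_e(1-\theta)}{\lambda},\qquad
\psi_0(\theta):=1-\theta-\phi_0(\theta),\\
y:=\psi-\psi_0(\theta)=\phi_0(\theta)-\phi,\qquad
f(\theta):=\frac{b-d_e\theta}{\nu\phi_0(\theta)} .
\end{gather*}
The function $f$ is nonincreasing, strictly so if $d_e>0$, and $f(0)=\mu\rho$. Up to $O(1/N)$, the drift of $\up(t)$ is the right side $F=(F^\theta,F^\psi)$ of
\begin{equation}\label{eqn_ode}
\dot\theta=-\lambda\theta y,\qquad
\dot\psi=\nu q\phi-(b-d_e\theta)\psi=\nu\,(q\phi-\psi f\phi_0).
\end{equation}
Up to a change of time, these are the first two equations of the ODE in \cite{SASK}.

Since $q$ may jump, we read \eqref{eqn_ode} as a differential inclusion. A \textit{solution} is a Lipschitz path in $\Delta$ that satisfies \eqref{eqn_ode} for almost every $t$, with $q$ replaced by a value between its lower and upper semicontinuous envelopes at $\up(t)$. For continuous $q$ this is the usual notion. A \textit{rest point} is a constant solution.

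\medskip\noindent{\bf Candidate limits.}
The function $\psi_0$ is affine, with $\psi_0(0)=1-1/\rho$ and $\psi_0(1)<0$. If $\rho>1$, let $\theta^N:=1-(r+b)/(\lambda-d_e)$ be its zero. If $\rho\le1$, let $\theta^N:=0$. This is the infected fraction when nobody is vaccinated. The vaccinated fraction when nobody is infected is
\[
\psi^D:=\sup\big(\{0\}\cup\{\psi\in(0,1]:(1-\psi)\,p(0,\psi)>\mu\}\big)\le\frac1{1+\mu}.
\]
On $(0,\theta^N)$ put
\[
P(\theta):=p(\theta,\psi_0(\theta)),\qquad k(\theta):=P(\theta)-f(\theta).
\]
For a monotone response, $P$ and $k$ are nondecreasing. Hence
\[
J=[\theta_-,\theta_+]:=\{\theta\in[0,\theta^N]:\ k\le0\text{ on }(0,\theta),\ k\ge0\text{ on }(\theta,\theta^N)\}
\]
is a nonempty closed interval. \textit{Let $\cE$ consist of the points $(\theta,\psi_0(\theta))$ with $\theta\in J$, $\theta>0$, together with $(0,\psi^D)$ if $0\in J$.}

The set $\cE$ is a single point $\up^*=(\theta^*,\psi^*)$, unless $d_e=0$ and $P\equiv\mu\rho$ on an interval. In that marginal case it is a closed segment (see Lemma \ref{lem_drift}(iii)).

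Let $\cO$ be the set of $\up\in\Delta$ that are positive in every coordinate in which some fixed point of $\cE$, which may depend on $\up$, is positive. Equivalently, $\cO$ is $\{\theta>0,\psi>0\}$ together with $\{\theta>0\}$ if $\theta_+=\theta^N>0$, and together with $\{\psi>0\}$ if $\theta_-=0$; and $\cO=\Delta$ if $\cE=\{(0,0)\}$. This set is open and contains $\cE$.

\medskip\noindent{\bf Main results.}
Consider the events
\begin{gather*}
\cS:=\{N(t)>0\text{ for all }t\},\qquad \cI:=\{I(t)>0\text{ for all }t\},\\
\cV:=\{V(t)>0\text{ for arbitrarily large }t\}.
\end{gather*}
Let $N_n$ be the population after the $n$-th transition epoch. As in \cite{SASK}, refusals of the vaccine count as epochs, so epochs occur at rate $N\varrho(\up)$ with $\varrho:=b+d+d_e\theta+\lambda\theta\phi+\nu\phi+r\theta$. We need one condition on the parameters, \textit{which always holds when $b>d+d_e$}:
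\begin{itemize}
\item[]{\bf G.} The growth rate $\gamma$ has no zero in $J\cup\{\theta^N\}$.
\end{itemize}
The results of this section are proved in Appendix A.

\begin{theorem}{\bf[Almost sure limit]}\label{thm_as}
Let $q$ be monotone and assume {\bf G}. From every initial state, almost surely on $\cS$, the fractions $\up(t)$ converge to a point $\up_\infty=(\theta_\infty,\psi_\infty)$, and
\[
\begin{array}{llll}
\up_\infty\in\cE&\text{ on }\cI\cap\cV,\qquad&\up_\infty=(\theta^N,0)&\text{ on }\cI\setminus\cV,\\[1mm]
\up_\infty=(0,\psi^D)&\text{ on }\cV\setminus\cI,&\up_\infty=(0,0)&\text{ on }\cS\setminus(\cI\cup\cV).
\end{array}
\]
Moreover $t^{-1}\log N(t)\to\gamma(\theta_\infty)>0$ and $N_n/n\to\gamma(\theta_\infty)/\varrho(\up_\infty)$.
\end{theorem}
Thus all three coordinates of the embedded sequence in \cite[Theorem 1]{SASK} converge without the recurrence assumption made there. The theorem concerns the original chain, whereas \cite{SASK} freezes the chain when $N_n/n$ becomes small. The next result says which outcome a large population sees.

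\begin{theorem}{\bf[Probability of the limit]}\label{thm_prob}
Let $q$ be monotone.

(i) Suppose $\gamma>0$ on $J$. For every compact $K\subset\cO$ there are $c,C>0$ such that, whenever $\up(0)\in K$,
\[
\PP\big(\cS\text{ occurs and }\up(t)\text{ converges to a point of }\cE\big)\ge1-Ce^{-cN(0)}.
\]

(ii) If $\gamma<0$ on $J$, then $\PP(\cI)=0$ from every initial state.
\end{theorem}
The exponential order in (i) is optimal when $d>0$. Indeed, the first $N(0)$ epochs are all deaths with probability at least $(d/\max\varrho)^{N(0)}$. Also, condition {\bf R.2} cannot be dropped from Theorem \ref{thm_as}:

\begin{proposition}\label{prop_osc}
Let $d_e=0$ and $\rho>1$. There are a smooth response, nondecreasing in both $\theta$ and $\psi$, and a nonempty open set of initial fractions from which, with probability at least $1-Ce^{-cN(0)}$, the population survives and $\up(t)$ has no limit.
\end{proposition}

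\section{Limit proportions and domains of attraction}\label{sec_ode}
The results above rest on the following global property of \eqref{eqn_ode}, which does not need {\bf G} (proof in Appendix B).

\begin{theorem}{\bf[Domain of attraction]}\label{thm_ode}
Let $q$ be monotone. Then $\cE$ is Lyapunov stable for \eqref{eqn_ode}. For every compact $K\subset\cO$ and $\epsilon>0$ there is $T$ such that all solutions starting in $K$ are within $\epsilon$ of $\cE$ at all times $t\ge T$.
\end{theorem}
For the four policies of \cite{SASK}, the edges $\theta=0$ and $\psi=0$ are invariant. So $\cO$ is then exactly the domain of attraction.

We now compute $\cE$ for these policies. If $\rho\le1$, it is $\{(0,\psi^D)\}$, so let $\rho>1$. The function $1/\psi_0-f$ increases strictly to $+\infty$ on $(0,\theta^N)$. It has a zero there exactly when $\mu\rho>\mu+1$. In that case call the zero $\theta_E$, so that
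\begin{equation}\label{eqn_thetaE}
(b-d_e\theta_E)\,\psi_0(\theta_E)=\nu\,\phi_0(\theta_E),\qquad \psi_E:=\psi_0(\theta_E).
\end{equation}
Otherwise put $\theta_E:=0$.

\begin{corollary}{\bf[FC, FR and vigilant agents]}\label{cor_table}
Let $\rho>1$ and $\beta>0$. For FC, FR and VFC1 agents, $\theta^*=\max\{\theta_E,\tilde\theta\}$, with $\tilde\theta$ and $\psi^D$ as in Table \ref{table_all}. The only exception is FC with $d_e=0$ and $\beta=\mu\rho$, where $J=[\theta_E,\theta^N]$. Outside these exceptional parameters, VFC2 agents have $\psi^D=0$ and
\[
\theta^*=\min\big\{\theta^N,\ b/d_e,\ \max\{\Gamma,\theta^*_{FC}\}\big\},
\]
where $\theta^*_{FC}$ is the FC value for the same $\beta$, and $b/0:=\infty$.
\end{corollary}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\footnotesize
\begin{tabular}{|c|c|c|c|c|}
\hline
Agents & $\tilde\theta=0$ if & $\tilde\theta=\theta^N$ if & otherwise $\tilde\theta$ solves & $\psi^D$\\ \hline\hline
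FC & $\beta\ge\mu\rho$ & $\beta\le f(\theta^N)$ & $\beta=f(\theta)$ & $\min\{(1-\frac\mu\beta)^+,\frac1{1+\mu}\}$\\ \hline
FR & $\beta\ge\mu\rho^2$ & $\beta\le f(\theta^N)$ & $\beta(1-\psi_0(\theta))=f(\theta)$ & $\min\{(1-\sqrt{\mu/\beta})^+,\frac1{1+\mu}\}$\\ \hline
VFC1 & never & $\beta\theta^N\le f(\theta^N)$ & $\beta\theta=f(\theta)$ & $0$\\ \hline
\end{tabular}
\vspace{1mm}
\caption{Attractors for every $d_e\ge0$. In the remaining case, the equation has exactly one root in $(0,\theta^N)$.\label{table_all}}
\end{table}

\noindent{\bf Key observations.} Let $b>d+d_e$, as in \cite{SASK}.

\noindent$\bullet$ For $d_e=0$, the local attractors of \cite[Theorems 2--4]{SASK} are global. The restriction $\beta\le2\mu\rho^2$ placed there on VFC1 agents is not needed.

\noindent$\bullet$ For $d_e>0$, the corollary settles the case conjectured for FC and FR agents with $\beta\le1$ in \cite[Tables 4--5]{SASK}. One formula needs a correction. The FC root is $(b-\beta\nu/\rho)/(d_e(1-\beta\nu/\lambda))$, whereas Table 4 there has $(\lambda-d_e)/(r+b)$ in place of $\rho$.

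\noindent$\bullet$ \textit{Threshold agents have a limit point.} If $\theta^*_{FC}<\Gamma<\theta^N$, the VFC2 fractions converge to $(\Gamma,\psi_0(\Gamma))$ on $\cI\cap\cV$, although $F$ does not vanish there. By \eqref{eqn_qstar} below, the proportion of time with $\theta>\Gamma$ tends to $\psi^*f(\Gamma)/\min\{1,\beta\psi^*\}\in(0,1)$. So the switching seen in \cite[Section 6]{SASK} does go on forever, but the amplitude of the oscillation tends to zero.

\section{Evolutionary stable responses with excess deaths}\label{sec_ess}
Let $b>d+d_e$. By Theorem \ref{thm_prob}, a large population with positive initial fractions settles in $\cE$ with high probability. We therefore take the points of $\cE$ as the equilibria in Definition \ref{def_ess}. If $\cE=\{\up^*\}$, we set
\begin{equation}\label{eqn_qstar}
q^*:=\frac{(b-d_e\theta^*)\,\psi^*}{\nu\,(1-\theta^*-\psi^*)} .
\end{equation}
On $\{\up(t)\to\up^*\}$ the time average of $F^\psi(\up(t))$ tends to zero, by Step 1 in the proof of Theorem \ref{thm_as}. Hence $q^*$ is the long-run average of $q(\up(t))$. It equals $q(\up^*)$ when $q$ is continuous at $\up^*$. The following is proved in Appendix C.

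\begin{theorem}{\bf[ESS-AS]}\label{thm_ess}
Let $b>d+d_e$, and let $q$ be monotone with $\cE=\{\up^*\}$. Then $q$ is an ESS-AS if and only if one of the following holds:

(i) $\up^*=(\theta^N,0)$ and $h(\theta^N,0)>0$;

(ii) $\mu\rho>\mu+1$, $\up^*=(\theta_E,\psi_E)$ and $h(\theta_E,\psi_E)<0$.
\end{theorem}

\noindent{\bf Remarks.} This extends \cite[Lemma 1 and Theorem 5]{SASK}, which treat three policies with $d_e=0$. When $\rho>1$, no response covered by the theorem both eradicates the disease and resists mutations. Since $\psi_0$ and $f$ decrease with $d_e$, equation \eqref{eqn_thetaE} shows that a positive $\theta_E$ decreases strictly with $d_e$. This effect was observed numerically in \cite{SASK}.

\section{Conclusions}
For monotone responses, and under {\bf G}, the infected and vaccinated fractions converge whenever the population survives. Outside one marginal case, the limit is random only through the possible loss of a compartment. Excess deaths and jumps in the response move the limit but do not destroy it. A crowd effect that violates {\bf R.2} can destroy it.

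We have not treated the case where {\bf G} fails, which requires $b\le d+d_e$. Nor do we cover the supply rates of \cite{SK} that grow with $\psi$, since they can violate {\bf R.2}.

\section*{Appendix A: Proofs of the stochastic limits}
The constants $c,C>0$ may change from line to line. We use Theorem \ref{thm_ode} and Lemma \ref{lem_drift}, whose proofs in Appendix B need only fact (C) from this appendix. Lemmas \ref{lem_noise} and \ref{lem_trap} hold for every response $q$.

An \textit{$\eta$-path} is a right-continuous path in $\Delta$ of the form
\[
\up(t)=\up(0)+\int_0^tF(\up(s))\,ds+R(t),\qquad |R(t)-R(s)|\le\eta\ \text{ if }|t-s|\le1 .
\]
We use the following standard fact.
\begin{itemize}
\item[](C) A sequence of solutions, or of $\eta_n$-paths with $\eta_n\to0$, has a subsequence converging uniformly on bounded intervals to a solution.
\end{itemize}
Indeed, the integral terms are uniformly Lipschitz, so the Arzel\`a--Ascoli theorem applies. A weak-$*$ limit of the vaccination probabilities then lies between the two envelopes almost everywhere.

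For the chain, put $X:=(\theta,\psi,\log N)$, let $(\cF_t)$ be its filtration, and define
\[
\zeta_j:=\sup_{j\le t\le j+1}\Big|X(t)-X(j)-\int_j^t\big(F(\up(s)),\gamma(\theta(s))\big)\,ds\Big|,\qquad j=0,1,\dots
\]
We set $\zeta_j=\infty$ if $N(j+1)=0$. On consecutive unit intervals with $\zeta_j\le\eta$, the chain is a $3\eta$-path.

\begin{lemma}\label{lem_noise}
For all $j$ and $\eta\in(0,1]$, $\ \PP(\zeta_j>\eta\mid\cF_j)\le Ce^{-c\eta^2N(j)}$. Consequently $\sum_j\zeta_j<\infty$ almost surely on $\{\liminf_t t^{-1}\log N(t)>0\}$.
\end{lemma}
{\bf Proof:} Let $n=N(j)$. By enlarging $C$ we may assume that $\eta^2n$ is large. Stop at time $j+1$, or earlier when $N\le e^{-d-d_e-2}n$.

The jumps of $X$ have size at most $C/N$ and total rate at most $CN$, and its drift is $(F,\gamma)+O(1/N)$. So the stopped error is $O(1/n)$ plus a martingale whose jumps and predictable variation are at most $C/n$. A real martingale started at $0$, with jumps at most $a$ in size and predictable variation at most $v$, reaches $x>0$ with probability at most $\exp(-x^2/(2(ax+v)))$ \cite[Lemma 2.1]{vdG}. This gives the bound for the stopped error. If that error is at most $1$, then $\log N\ge\log n-d-d_e-1$ up to and including the stopping time, so there was no early stop.

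For the last claim, take $\eta=N(j)^{-1/4}$ and apply the conditional Borel--Cantelli lemma. \eop

\begin{lemma}\label{lem_trap}
Let $H,K\subset\Delta$ be compact, and let $K$ contain the closed $\epsilon$-neighbourhood of a set $A$. Suppose that all solutions with values in $H$ that start in $K$ are within $\epsilon/2$ of $A$ at all times $t\ge T>0$. Then, for some $\eta>0$, every $\eta$-path that starts in $K$ and stays within $\eta$ of $H$ satisfies $\dist(\up(t),A)<\epsilon$ at all times $t\ge T$ of its domain.
\end{lemma}
{\bf Proof:} If the claim failed on $[T,2T]$ for a sequence $\eta_n\to0$, then (C) would give a solution contradicting the hypothesis. So it holds on $[T,2T]$ for some $\eta$. In particular $\up(T)\in K$, and we restart at times $T,2T,\dots$ \eop

\begin{lemma}\label{lem_phase}
Let $q$ be monotone. For each small $\epsilon>0$ there are $\eta,T>0$ such that every $\eta$-path on $[0,L)$, $L\le\infty$, admits times $0\le s_1\le s_2\le L$ with
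\begin{gather*}
\theta<\epsilon\ \text{ on }[0,s_1),\qquad |\theta-\theta^N|<\epsilon\ \text{ on }[s_1+T,s_2),\\
\dist(\up,\cE)<\epsilon\ \text{ on }[s_2+T,L).
\end{gather*}
\end{lemma}
{\bf Proof:} If $\rho\le1$, solutions satisfy $\dot\theta\le\lambda\theta\psi_0(\theta)<0$ for $\theta>0$. Apply Lemma \ref{lem_trap} with $H=K=\Delta$ and $A=\{\theta=0\}$, and take $s_1=0$, $s_2=L$.

Let $\rho>1$. Solutions in $H=\{\psi=0\}$ obey $\dot\theta=(\lambda-d_e)\theta(\theta^N-\theta)$. So Lemma \ref{lem_trap} applies with $K=\{\theta\ge\epsilon\}$ and $A=\{(\theta^N,0)\}$, and gives constants $\eta_1,T_1$. By (C), after decreasing $\eta_1$, the paths considered there also keep $\theta\ge\epsilon/2$ on $[0,T_1]$, and hence throughout.

Take $\eta\le\min\{\eta_1,\epsilon/4\}$. Let $s_1$ be the first time with $\theta\ge\epsilon$, and $s_2$ the first time from $s_1$ on with $\psi\ge\eta_1$. Each equals $L$ if there is no such time. The first two claims follow. If $s_2<L$, then $\up(s_2)$ lies in the compact set $\{\theta\ge\epsilon/4,\ \psi\ge\eta_1\}\subset\cO$. Add the closed $\epsilon$-neighbourhood of $\cE$ to this set. Theorem \ref{thm_ode} and Lemma \ref{lem_trap}, with $H=\Delta$ and $A=\cE$, give the third claim after decreasing $\eta$ and increasing $T$. \eop

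\begin{lemma}\label{lem_branch}
Let $Y$ be $I$ or $V$, let $U\subset\Delta$, and let $\alpha>\alpha'\ge0$. Suppose that, while $\up\in U$, the count $Y$ increases at rate at least $\alpha Y$ and decreases at rate $\alpha'Y$. Consider the event that $\up(t)\in U$ for all large $t$ and $Y(t)>0$ for arbitrarily large $t$. Almost surely on this event, $\liminf_t t^{-1}\log Y(t)\ge\alpha-\alpha'$.
\end{lemma}
{\bf Proof:} Fix an integer $j$. At the first time from $j$ on with $Y\ge1$, mark one individual. Let $Z\le Y$ count the marked individuals. While $\up\in U$, mark each newcomer with probability $\alpha Z$ divided by the rate of increase of $Y$, and let each decrease remove a marked individual with probability $Z/Y$. Once $\up\notin U$, continue $Z$ independently.

Then $Z$ is a linear birth--death process with rates $\alpha,\alpha'$. It survives with probability $1-\alpha'/\alpha$, and on survival $t^{-1}\log Z(t)\to\alpha-\alpha'$ \cite[Chapter III]{AN}. If it dies out, start again at the next time with $Y\ge1$. Almost surely only finitely many attempts fail. So if $\up\in U$ on $[j,\infty)$ and $Y>0$ at arbitrarily large times, some attempt survives and stays below $Y$. Take the union over $j$. \eop

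\medskip\noindent{\bf Proof of Theorem \ref{thm_as}:}
From any state with $N\ge1$, all the infected can recover with positive probability. After that, $N$ is a supercritical birth--death process. Hence all such states are transient, and $N(t)\to\infty$ almost surely on $\cS$.

\smallskip\noindent\textit{Step 1: $\zeta_j\to0$ on $\cS$.}
By {\bf G} and $\gamma(0)>0$, there are $\epsilon,\gamma_1>0$ such that $|\gamma|\ge2\gamma_1$ within $\epsilon$ of $\{0,\theta^N\}\cup J$. Let $\eta\le\min\{1,\gamma_1\}$ be so small that Lemma \ref{lem_phase} applies to $3\eta$-paths. Fix $j_0$, and let $\tau\le\infty$ be the first $j\ge j_0$ with $\zeta_j>\eta$.

On $[j_0,\tau)$ the chain passes through the three phases of Lemma \ref{lem_phase}, apart from a time at most $2T$. Within each phase, $\log N(j+1)-\log N(j)$ has a fixed sign and size at least $\gamma_1$. So there is a deterministic $M$ such that, for every integer $m$, at most $M$ indices $j\in[j_0,\tau]$ have $\log N(j)\in[m,m+1)$. By Lemma \ref{lem_noise},
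\begin{align*}
\PP(\tau<\infty,\ N(\tau)\ge n)&\le\mathbb E\sum_{j\ge j_0}\indc{\tau\ge j,\ N(j)\ge n}\,Ce^{-c\eta^2N(j)}\\
&\le CM\sum_{m\ge\lfloor\log n\rfloor}\exp(-c\eta^2e^m)=:a_n .
\end{align*}
Thus the probability that $N(j)\ge n$ for all $j\ge j_0$, while $\zeta_j>\eta$ infinitely often, is at most $a_n$. Let $j_0\to\infty$ and then $n\to\infty$. Since $a_n\to0$ and $\eta$ can be arbitrarily small, the claim follows. From now on we work on $\cS$.

\smallskip\noindent\textit{Step 2: reduction to the candidates.}
Apply Lemma \ref{lem_phase} from late starting times and let $\epsilon\to0$. We find that $\theta(t)\to0$, or $\theta(t)\to\theta^N>0$, or $\dist(\up(t),\cE)\to0$.

In the second case, every limit of time shifts of $\up$ is a solution with $\theta\equiv\theta^N$, hence with $y\equiv0$. So $\up(t)\to(\theta^N,0)$.

In the first case, suppose $\psi(t)\not\to0$. Take $K=\Delta$ if $\psi^D=0$. Otherwise take $K=\{\psi\ge\delta\}$ with $0<\delta<\min\{\psi^D,\limsup_t\psi(t)\}$. By Lemma \ref{lem_drift}(i), solutions in $H=\{\theta=0\}$ that start in $K$ approach $(0,\psi^D)$ uniformly. Lemma \ref{lem_trap}, applied at late visits to $K$, gives $\up(t)\to(0,\psi^D)$.

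In all cases $\gamma(\theta(t))$ converges, because $\gamma$ is constant if $J$ is not a point. By Step 1, $t^{-1}\log N(t)$ has the same limit. This limit is nonnegative, so it is positive by {\bf G}. Lemma \ref{lem_noise} now gives $\sum_j\zeta_j<\infty$.

\smallskip\noindent\textit{Step 3: if $\dist(\up(t),\cE)\to0$ and $\sum_j\zeta_j<\infty$, then $\up(t)$ converges.}
The compact set $\cE$ is a graph over $J$, so it suffices to show that $\theta(t)$ converges. Suppose it does not. Since $\theta y=0$ on $\cE$, the oscillation of $\theta$ on $[j,j+1]$ tends to zero. So $(\up(j))_j$ has a limit point $(w,\psi_0(w))$ with $\theta_-<w<\theta_+$. In particular $d_e=0$.

Choose $\theta_-<\theta_1<w<\theta_2<\theta_+$. In a neighbourhood $U$ of the limit point, {\bf R.1} and {\bf R.2} give $\mu\rho=P(\theta_1)\le p\le P(\theta_2)=\mu\rho$. The drift of $y$ in $U$ is therefore $-(b\rho\psi+\lambda\theta)y$. While the chain stays in $U$, variation of constants gives
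\[
|y(t)|\le e^{-c(t-j)}|y(j)|+C\zeta_j,\qquad j\le t\le j+1 .
\]
Sum over $j\ge j_0$ and use $F^\theta=-\lambda\theta y$. Up to the exit from $U$,
\[
|\up(t)-\up(j_0)|\le C\Big(|y(j_0)|+\sum_{j\ge j_0}\zeta_j\Big).
\]
The right side tends to zero along the $j_0$ for which $\up(j_0)\to(w,\psi_0(w))$. For large such $j_0$ there is no exit, and $\up(t)\to(w,\psi_0(w))$. This is a contradiction.

\smallskip\noindent\textit{Step 4: identification of the limit.}
We now know that $\up_\infty$ exists and lies in $\cE\cup\{(\theta^N,0),(0,\psi^D),(0,0)\}$. Since $I,V\le N$, neither count can grow at an exponential rate above $\gamma(\theta_\infty)>0$. Lemma \ref{lem_branch} therefore excludes the following limits.

(a) On $\cI$: a candidate $(0,\psi)$ with $\psi<1-1/\rho$. There the net per capita growth rate of $I$ is $\lambda(1-\psi)-r-d-d_e>\gamma(0)$. This covers $(0,0)$ if $\rho>1$. By Lemma \ref{lem_drift}(iii), it also covers $(0,\psi^D)$ if $0\notin J$.

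(b) On $\cV$: the point $(0,0)$ if $\psi^D>0$. Near it, Lemma \ref{lem_drift}(i) shows that the net per capita growth rate $\nu p\phi-d$ of $V$ is at least $\gamma(\theta)+c$.

(c) On $\cV$: the point $(\theta^N,0)$ if $\theta^N\notin J$. In this case $P(\theta_1)>f(\theta_1)\ge f(\theta^N)$ for some $\theta_1<\theta^N$. Near the point, $p\ge P(\theta_1)$, and $\nu P(\theta_1)\phi_0(\theta^N)-d>\gamma(\theta^N)$.

Finally, $\theta_\infty=0$ off $\cI$ and $\psi_\infty=0$ off $\cV$. Together with (a)--(c), this gives the four cases of the theorem.

\smallskip\noindent\textit{Step 5: the embedded sequence.}
The process $N(t)$ and the number of epochs up to time $t$ have compensators $\int_0^tN\gamma\,ds$ and $\int_0^tN\varrho\,ds$. Both martingale parts have predictable variation at most $C\int_0^tN\,ds$. By the strong law for martingales they are $o(\int_0^tN\,ds)$. Taking the ratio gives the limit of $N_n/n$. \eop

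\medskip\noindent{\bf Proof of Theorem \ref{thm_prob}:}
(i) Choose $\epsilon,\gamma_1>0$ so that the closed $\epsilon$-neighbourhood of $\cE$ lies in $\cO$ and $\gamma\ge2\gamma_1$ on it. Add this neighbourhood to $K$. By Theorem \ref{thm_ode} and Lemma \ref{lem_trap}, there are $T$ and $\eta\le\min\{1,\gamma_1\}$ such that $3\eta$-paths from $K$ lie in the neighbourhood after time $T$.

Let $\tau$ be the first $j$ with $\zeta_j>\eta$. For $j\le\tau$ we have $N(j)\ge cN(0)e^{\gamma_1j}$, so Lemma \ref{lem_noise} gives
\begin{equation}\label{eqn_union}
\PP(\tau<\infty)\le\sum_{j\ge0}C\exp\big(-cN(0)e^{\gamma_1j}\big)\le Ce^{-cN(0)} .
\end{equation}
On $\{\tau=\infty\}$ the population grows exponentially, so $\sum_j\zeta_j<\infty$. Also $\up(t)\in K$ for $t\ge T$. Lemma \ref{lem_trap}, applied at late times with smaller $\epsilon$, gives $\dist(\up(t),\cE)\to0$. Step 3 above gives convergence.

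(ii) Here $\gamma(\theta^N)<0$ as well, so {\bf G} holds. On $\cI$, Theorem \ref{thm_as} gives both $\theta_\infty\in J\cup\{\theta^N\}$ and $\gamma(\theta_\infty)>0$, which is impossible. \eop

\medskip\noindent{\bf Proof of Proposition \ref{prop_osc}:}
Choose $q_0\in(0,1/2]$ and $\psi_1$ with
\[
2q_0/(2q_0+\mu)<\psi_1<1-1/\rho .
\]
Let $q=g(\theta+\psi)$, where $g$ is smooth and nondecreasing with values in $[q_0/2,2q_0]$, and
\[
g(1-1/\rho)=q_0,\qquad g'(1-1/\rho)>\rho(\nu+b+\lambda)/\nu .
\]
On the line $y=0$ we have $q=q_0$. So there is exactly one rest point $(\hat\theta,\hat\psi)$ with $\hat\theta>0$, and $\hat\psi=q_0/(\mu\rho)$. In the coordinates $(\theta,y)$, its Jacobian has determinant $\lambda b\hat\theta>0$ and trace $\nu g'(1-1/\rho)/\rho-\nu q_0-b-\lambda\hat\theta>0$. It is a source, so some positive definite quadratic form $Q$ centred there increases strictly along nearby nonconstant solutions.

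Further, $\dot\psi<0$ for $\psi\ge\psi_1$. Fix $\psi_2\in(\psi_1,1-1/\rho)$. For small $\delta>0$ we have $\dot\theta>0$ on $\{0<\theta\le2\delta,\ \psi\le\psi_2\}$. Hence, for small $\delta$, solutions from $K=\{\theta\ge\delta,\ \psi\le\psi_2,\ Q\ge\delta\}$ enter $A=\{\theta\ge2\delta,\ \psi\le\psi_1,\ Q\ge2\delta\}$ in bounded time and stay there.

Since $\gamma\equiv b-d>0$, Lemma \ref{lem_trap} and the estimate \eqref{eqn_union} apply. From $K$, with probability at least $1-Ce^{-cN(0)}$, the population survives, $\up(t)\in K$ for all large $t$, and $\zeta_j\to0$. By (C), a limit of $\up(t)$ would then be a rest point in $K$, and there is none. \eop

\section*{Appendix B: Proofs for the attractors}
Here $q$ is monotone. For $\rho>1$ put
\[
F^y:=F^\psi-(\lambda-d_e)\theta y,\qquad \omega:=\nu\psi f(\theta)^++(\lambda-d_e)\theta .
\]
Then $F^y$ is the drift of $y$, and $\omega$ is continuous and positive except at $(0,0)$.

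\begin{lemma}\label{lem_drift}
(i) For each $\delta>0$ there are $\epsilon,c>0$ such that, for $\theta<\epsilon$, we have $F^\psi\ge c\psi$ if $\psi<\psi^D-\delta$, and $F^\psi\le-c\psi$ if $\psi>\psi^D+\delta$.

(ii) Let $\rho>1$. Then $F^y\le-\omega y$ on $\{y>0,\ \theta<\theta_+\}$. Also $F^y\ge-\omega y$ on $\{y<0,\ \theta>\theta_-\}$, and on all of $\{y<0\}$ if $\theta_-=0$.

(iii) Let $\rho>1$. If $\theta_-=0$, then $\psi^D\ge1-1/\rho$. If $\theta_+>0$, then $\psi^D\le1-1/\rho$, with strict inequality if $\theta_->0$.

(iv) Every point of $\cE$ is a rest point. Every rest point with $\theta>0$ lies in $\cE\cup\{(\theta^N,0)\}$.
\end{lemma}
The regions in (i) and (ii) are open and the bounds are continuous. So the same bounds hold almost everywhere along solutions.

\smallskip\noindent{\bf Proof:} (i) The function $m(\psi):=(1-\psi)p(0,\psi)$ is nonincreasing, and strictly decreasing where positive. So $m>\mu$ on $(0,\psi^D)$ and $m<\mu$ on $(\psi^D,1]$. For $0<\psi<\psi_1:=\psi^D-\delta$ we have $p\phi\ge p(0,\psi_1)(1-\theta-\psi_1)$. For $\psi>\psi_2:=\psi^D+\delta$ we have $p\phi\le p(\theta,\psi_2)(1-\psi_2)$. As $\theta\to0$, these bounds tend to $m(\psi_1)>\mu$ and $m(\psi_2)<\mu$, while $f\phi_0\to\mu$. Now use $F^\psi=\nu\psi(p\phi-f\phi_0)$, and $F^\psi\ge0$ at $\psi=0$.

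(ii) If $y>0$ and $0<\theta<\theta_+$, then $0\le p\le P(\theta)\le f(\theta)$. Hence $F^\psi\le\nu\psi f(\phi-\phi_0)=-\nu\psi f^+y$. If $y<0$ and $\theta>\theta_-$, then $\theta<\theta^N$ and $q\ge\psi P(\theta)\ge\psi f^+$. Hence $F^\psi\ge-\nu\psi f^+y$. The cases with $\theta=0$ follow by letting $\theta\downarrow0$, using {\bf R.1}.

(iii) The weak inequalities follow from (ii) at $\theta=0$, where $F^y=\nu\psi(m-\mu)$. If $\theta_->0$, then $P(\theta_1)<f(\theta_1)\le\mu\rho$ for some $\theta_1\in(0,\theta^N)$. For $\psi$ slightly below $1-1/\rho$ this gives $m(\psi)\le(1-\psi)P(\theta_1)<\mu$.

(iv) For $\theta,\psi>0$ we have $F^\psi=\nu\psi\phi_0k$ on the line $y=0$. Also $F^\psi=\nu\psi(m-\mu)$ on $\{\theta=0,\psi>0\}$, and $F^\psi\ge0$ on $\{\psi=0\}$. So every neighbourhood of a point of $\cE$ contains points with $F^\psi\ge0$ and points with $F^\psi\le0$. Since $F^\theta=0$ on $\cE$, such a point is a rest point.

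Conversely, a rest point with $\theta>0$ has $y=0$. Suppose $\theta<\theta^N$, and take $0<\theta_1<\theta<\theta_2<\theta^N$. Near the point, $P(\theta_1)\le p\le P(\theta_2)$. So $\dot\psi=0$ forces $P(\theta_1)\le f(\theta)\le P(\theta_2)$. Thus $k(\theta_1)\le0\le k(\theta_2)$, and $\theta\in J$. \eop

\medskip\noindent{\bf Proof of Theorem \ref{thm_ode}:}
It suffices to prove two claims.
\begin{itemize}
\item[](a) Solutions starting in a compact subset of $\cO$ stay in a common compact subset of $\cO$.
\item[](b) A solution on $(-\infty,0]$ that stays in a compact subset of $\cO$ lies in $\cE$.
\end{itemize}
Indeed, suppose that solutions from $K$ are at distance at least $\epsilon$ from $\cE$ at times $t_n\to\infty$. Shift time by $t_n$. Then (a) and (C) give a solution contradicting (b). This proves uniform attraction. If stability failed, uniform attraction and (C) would give a solution that starts in $\cE$ and leaves it. By Lemma \ref{lem_drift}(iv) it extends backwards as a constant, again contradicting (b).

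\smallskip\noindent\textit{Case 1: $0<\theta_-\le\theta_+<\theta^N$.}
Here $\cO=\{\theta>0,\psi>0\}$. Fix any $(\theta^*,\psi^*)\in\cE$ and define, using one-sided limits in $\psi$,
\[
\bar p(\theta):=\begin{cases}p(\theta,\psi^*-),&\theta>\theta^*,\\ p(\theta,\psi^*+),&\theta\le\theta^*,\end{cases}
\qquad D:=\psi^*-\psi_0,\qquad B:=\phi_0\,(\bar p-f).
\]
The function $\bar p$ is bounded and monotone on each side of $\theta^*$. By {\bf R.2},
\begin{equation}\label{eqn_sector}
(\psi-\psi^*)\big(p(\theta,\psi)-\bar p(\theta)\big)\le0\qquad\text{for all }\psi>0 .
\end{equation}
Let $\theta>\theta^*$ and $0<\psi<\psi^*$. For $\theta'$ slightly above $\theta^*$ we have $p(\theta,\psi)\ge P(\theta')\ge f(\theta')$. Hence $\bar p(\theta)\ge f(\theta^*)\ge f(\theta)$. In the same way, $\bar p(\theta)\le f(\theta^*)\le f(\theta)$ for $\theta<\theta^*$. Since $D$ has the sign of $\theta-\theta^*$, we get $DB\ge0$.

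For $\theta\ne\theta^*$, the numbers $B$ and $\bar p$ do not vanish together. If $d_e>0$, then $B\ne0$ because $f$ is strictly decreasing. If $d_e=0$, then $B=0$ forces $\bar p=\mu\rho$. The same reasoning applies to the limits at $0+$. So $B+\bar pD$ has the strict sign of $\theta-\theta^*$, and its limit at $0+$ is negative. Consequently
\[
W(\theta,\psi):=\psi-\psi^*-\psi^*\log\frac{\psi}{\psi^*}+\frac\nu\lambda\int_{\theta^*}^{\theta}\frac{B(s)+\bar p(s)D(s)}{s}\,ds
\]
is nonnegative and locally Lipschitz on $\cO$, has compact sublevel sets in $\cO$, and vanishes only at $(\theta^*,\psi^*)$.

Let $Z$ be the countable set formed by $\theta^*$ and the discontinuities of $\bar p$. Consider a solution in $\cO$. A Lipschitz function has zero derivative almost everywhere on the preimage of a countable set. So at almost all times with $\theta\in Z$ we have $\dot\theta=0$, hence $y=0$ and $\psi\in\psi_0(Z)$, hence also $\dot\psi=0$ and $\dot W=0$.

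When $\theta\notin Z$, inequality \eqref{eqn_sector} passes to the envelopes. Using $\psi-\psi^*=y-D$ and $\bar p\phi-f\phi_0=B-\bar py$, we obtain at almost all such times
\begin{equation}\label{eqn_lyap}
\dot W\le\nu(y-D)(B-\bar py)-\nu y(B+\bar pD)=-\nu\,(\bar p\,y^2+DB)\le0 .
\end{equation}
This proves (a).

Suppose $W$ is constant along a solution. At almost all times with $\theta\notin Z$, \eqref{eqn_lyap} gives $B=0$, hence $\bar p>0$, hence $y=0$. So $\theta$ is constant and $y\equiv0$. The solution is a rest point, and it lies in $\cE$ by Lemma \ref{lem_drift}(iv).

Now take a solution as in (b). Along it, $W$ has a finite limit as $t\to-\infty$. By (C) and the previous paragraph, $\up(t_n)\to\up'\in\cE$ for some $t_n\to-\infty$. The function $W$ centred at $\up'$ is nonnegative, is nonincreasing along the solution, and tends to $0$ along $t_n$. Hence $\up\equiv\up'$, which proves (b).

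\smallskip\noindent\textit{Case 2: $\theta_-=0$ or $\theta_+=\theta^N$.}
This includes $\rho\le1$. We first prove (a), which is trivial if $\cO=\Delta$.

Suppose $\theta_+=\theta^N>0$, and let $\omega_0>0$ be the minimum of $\omega$ on $\{y\ge0\}$. While $\theta<\theta^N$, we have $y^+\le1$, and $y^+$ decays at rate at least $\omega_0$ by Lemma \ref{lem_drift}(ii). Since $\dot\theta=-\lambda\theta y$,
\begin{equation}\label{eqn_theta_low}
\theta(t)\ge e^{-\lambda/\omega_0}\min\{\theta(0),\theta^N\}.
\end{equation}

Suppose $\theta_-=0$ and $\psi^D>0$, and put $p^*:=\mu/(1-\psi^D)$. Then $p\ge p^*$ for $0<\psi<\psi^D$. Also $p^*\ge\mu\rho\ge f$, by Lemma \ref{lem_drift}(iii) if $\rho>1$ and trivially otherwise. So, with $\alpha:=\nu p^*/\lambda$,
\[
\dot\psi/\psi\ge-\nu p^*y=\alpha\,\dot\theta/\theta\qquad\text{if }0<\psi<\psi^D,\ \theta>0 .
\]
By Lemma \ref{lem_drift}(i) there is $\epsilon\in(0,1)$ with $\dot\psi\ge0$ on $\{\theta<\epsilon,\ \psi<\psi^D/2\}$. Hence $\psi/\max\{\theta,\epsilon\}^\alpha$ is nondecreasing while $0<\psi<\psi^D/2$, and
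\begin{equation}\label{eqn_psi_low}
\psi(t)\ge\epsilon^\alpha\min\{\psi(0),\psi^D/2\}.
\end{equation}
These bounds prove (a) when $\cO$ is $\{\theta>0\}$ or $\{\psi>0\}$. If $\cO$ is the union of the two, both bounds hold, and we split the initial set into a compact subset of each.

Now take a solution as in (b). If $\theta$ vanishes at some time, then $\theta\equiv0$. In that case Lemma \ref{lem_drift}(i), read backwards in time, gives $\psi\equiv\psi^D$: a larger value would grow beyond $1$, and a smaller one would tend to the origin, which is outside $\cO$ when $\psi^D>0$. Since $\cO$ meets $\{\theta=0\}$ only if $\theta_-=0$, the solution lies in $\cE$.

So let $\theta>0$ throughout. For $\theta>\theta^N$ we have $\dot\theta\le\lambda\theta\psi_0(\theta)<0$, so going backwards shows that $\theta\le\theta^N$ at all times. In particular $\rho>1$. Moreover $\theta<\theta^N$ whenever $y>0$, because then $\dot\theta<0$. The solution stays away from the origin, so $\omega\ge c>0$ along it.

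If the first bound of Lemma \ref{lem_drift}(ii) applies at all times with $y>0$, then $y\le0$ throughout, since a positive $y$ would grow without bound backwards in time. Likewise, if the second bound applies at all times with $y<0$, then $y\ge0$ throughout. We use this in three subcases.
\begin{itemize}
\item If $\theta_-=0$ and $\theta_+=\theta^N$, both bounds apply, so $y\equiv0$.
\item If $\theta_->0$ and $\theta_+=\theta^N$, then $y\le0$ and $\theta$ is nondecreasing. Its limit $\theta(-\infty)$ is positive, as $\cO=\{\theta>0\}$. By (C) it is the first coordinate of a rest point, so $\theta(-\infty)\ge\theta_-$ by Lemma \ref{lem_drift}(iv). Whenever $y<0$ we have $\theta>\theta(-\infty)$, so the second bound applies. Thus $y\equiv0$.
\item If $\theta_-=0$ and $\theta_+<\theta^N$, then $y\ge0$ and $\theta$ is nonincreasing. Now $\theta(-\infty)$ is the first coordinate of a rest point in $\cO=\{\psi>0\}$, so $\theta(-\infty)\le\theta_+$. Whenever $y>0$ we have $\theta<\theta(-\infty)$, so the first bound applies. Thus $y\equiv0$.
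\end{itemize}
In each subcase the solution is a rest point in $\cO$ with $\theta>0$. It lies in $\cE$ by Lemma \ref{lem_drift}(iv), because $(\theta^N,0)\in\cO$ only if $\theta_+=\theta^N$. \eop

\medskip\noindent{\bf Proof of Corollary \ref{cor_table}:}
For FC, FR and VFC1 agents,
\[
k=\min\{1/\psi_0-f,\ \tilde P-f\},
\]
where $\tilde P(\theta)$ is $\beta$, $\beta(1-\psi_0(\theta))$ and $\beta\theta$ respectively. Both entries are strictly increasing, except that $\tilde P-f\equiv\beta-\mu\rho$ for FC with $d_e=0$. Their minimum changes sign at the larger of their two sign-change points. The values of $\tilde P-f$ at $0$ and $\theta^N$ give the cases of the table, and $\psi^D$ follows from its definition.

For VFC2 agents, $k=-f$ for $\theta\le\Gamma$, and $k$ equals its FC value for $\theta>\Gamma$. Since $f$ has the sign of $b-d_e\theta$, the function $k$ is negative below $\min\{b/d_e,\max\{\Gamma,\theta^*_{FC}\}\}$ and positive above it. \eop

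\section*{Appendix C: Proof of evolutionary stability}
{\bf Proof of Theorem \ref{thm_ess}:}
Condition (i) of Definition \ref{def_ess} holds exactly when $q^*=0$ and $h(\up^*)>0$, or $q^*=1$ and $h(\up^*)<0$.

By \eqref{eqn_qstar}, $q^*=0$ if and only if $\psi^*=0$. By the definition of $\cE$ and Lemma \ref{lem_drift}(iii), this means $\up^*=(\theta^N,0)$. Next, $h(\up^*)<0$ forces $\theta^*>0$, so that $\psi^*=\psi_0(\theta^*)$ and $q^*=\psi_0(\theta^*)f(\theta^*)$. Then $q^*=1$ if and only if $\mu\rho>\mu+1$ and $\theta^*=\theta_E$. Thus condition (i) of the definition is equivalent to the alternative in the theorem.

It remains to show that condition (i) implies condition (ii). The response $(1-\epsilon)q+\epsilon a$ is monotone. Denote its associated objects by $k_\epsilon$, $J_\epsilon$ and $\cE_\epsilon$. Then $k_\epsilon\to k$ pointwise as $\epsilon\to0$. Since $J=\{\theta^*\}$, we have $k<0$ on $(0,\theta^*)$ and $k>0$ on $(\theta^*,\theta^N)$. So both endpoints of $J_\epsilon$ tend to $\theta^*$.

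If $\theta^*>0$, all points of $\cE_\epsilon$ tend to $\up^*$, and $h$ keeps its strict sign by continuity. If $\theta^*=0$, then $h(\up^*)>0$, and $h>0$ on $\cE_\epsilon$ for small $\epsilon$ because $h$ is positive near the edge $\theta=0$. In both cases $q^*$ remains the unique best response. \eop

\end{document}
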